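# Convergence Rates of AdamFlow for Nonsmooth Transport and Surface Registration Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdamFlow, introduced by Ma et al. for surface registration, extends the Adam optimiser to probability measures. Its convergence theorem concerns limit points and gives no rate. Later work on mean-field Adam requires a bounded and continuous gradient, whereas registration gradients are in general neither. We analyse AdamFlow on objectives that are the sum of a smooth functional and a concave functional with bounded supergradients. This class contains the squared Wasserstein, sliced Wasserstein and closest point discrepancies to a compactly supported target. Without convexity, compactness or a Łojasiewicz inequality, we prove that a Huber-type norm of the gradient is integrable in time. This gives an $O(1/t)$ stationarity rate, and the norm is optimal. The estimate includes the endpoint $4\alpha-\beta=3$ and is uniform in the number of particles and in small time steps. As consequences, AdamFlow for the Wasserstein distance converges exponentially to the target from any compactly supported measure, and AdamFlow for mesh registration converges to a single critical mesh.

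## 1. Introduction

Surface registration can be posed as the minimisation of a discrepancy between two probability measures. Common discrepancies are defined through optimal matchings. Their gradients therefore grow with the distance to the target and can jump when the matching changes.

To minimise such discrepancies, Ma et al. (2026) proposed AdamFlow, a version of Adam (Kingma and Ba, 2015) in the Wasserstein space. Their Theorem 1 states that limit points are critical if the decay rates satisfy $4\alpha-\beta<3$. They leave rates open and suggest convexity or a Łojasiewicz inequality as routes to them. Their proof passes to the limit in the gradient, and so implicitly uses a continuity property. We show in Section 5 that some regularity assumption is necessary.

For smooth functions on a Euclidean space, the Adam ODE was analysed by Belotto da Silva and Gazeau (2020) and Barakat and Bianchi (2021). The closest work on measures is that of Huffman and Cohen (2026), who study the variant with denominator $\sqrt{v+\varepsilon}$ and no bias correction. For a continuous force bounded by $K$ and averaging rates $a,b$, they prove that tight trajectories approach the set of equilibria when $b\le4a(1+\varepsilon/K^2)$, and that this range is sharp. They obtain rates under a weighted Łojasiewicz inequality and further assumptions. Their hypotheses exclude the registration objectives.

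For nonsmooth functions in finite dimensions, known guarantees for Adam concern convexified stationarity (Xiao et al., 2024) or averages of nearby gradients (Ahn and Cutkosky, 2024). Averaging loses information in transport problems. For example, the optimal displacements from $\delta_0$ to any centred target average to zero. We instead bound the gradients that the method actually uses. At a fixed step size $h$, a gradient can be recovered from two consecutive momenta, but this costs a factor $1/h$ and says nothing about the flow.

Our proof starts from the energy of Barakat and Bianchi (2021) and adds a product of gradient and velocity, as Haraux and Jendoubi (1998) did for the heavy ball. Concavity gives a one-sided bound on the derivative of this product. One-sided second derivative bounds for $W_2^2$ were used for inertial flows by Carrillo et al. (2019) and Chen et al. (2025). For Adam, the product creates a cubic term that is singular when the second moment vanishes. The main new ingredient is a corrector that cancels this term.

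Our contributions are the following.

1. We prove an $O(1/t)$ stationarity rate for unbounded and discontinuous gradients, for the flow and its discretisation, when $4\alpha-\beta\le3$. For the flow with bounded gradients, the rate holds throughout the analogue of the Huffman–Cohen range, including its endpoint.
2. We prove convergence of the whole trajectory for the Wasserstein and mesh registration objectives, with no assumed Łojasiewicz inequality. We also treat general convex and Łojasiewicz objectives.
3. We show that our gradient norm is optimal, and that convexity and the usual Łojasiewicz inequality alone give no rate for the objective.

## 2. Preliminaries

**Particles.** Let $(\Omega,\mathbb P)$ be a probability space and $\mathbb H=L^2(\Omega;\mathbb R^d)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A functional on $\mathcal P_2(\mathbb R^d)$ acts on $\mathbb H$ by $F(X)=F[\operatorname{Law}X]$. The choice $\Omega=\{1,\dots,N\}$ with the uniform measure describes $N$ particles. We also allow $F$ to depend on the labels, as a mesh regulariser does.

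Products, powers, absolute values and inequalities of vectors are coordinatewise. The Euclidean norm is $|x|_2$, and $\mathbf EZ=\sum_{j=1}^d\mathbb EZ_j$.

**Semiconcave objectives.** Fix an initial state $X_0\in\mathbb H$.

**Assumption 1.** The functional $F=F_1+F_2:\mathbb H\to\mathbb R$ is bounded below, $\nabla F_1$ is $L$-Lipschitz with $L>0$, and $F_2$ is concave and continuous. Each $X$ has a set of *admissible gradients* $g=\nabla F_1(X)+q$, where $q$ is a supergradient of $F_2$ at $X$. There is $G\ge0$ such that these satisfy $|q|\le G$ almost surely whenever $F(X)\le F(X_0)$.

Every lower bounded functional with Lipschitz gradient qualifies, with $G=0$. Admissible gradients satisfy

$$F(Y)\le F(X)+\langle g,Y-X\rangle+\tfrac L2\|Y-X\|^2,\qquad \|g\|^2\le2L\,(F(X)-\inf F).\tag{1}$$

The second inequality is the first with $Y=X-g/L$. We write $\Delta=F(X_0)-\inf F$.

**Critical points.** We call $X$ critical if the first inequality in (1) holds for all $Y$ with $g=0$. We call a measure $\mu$ critical if

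$$F[(\mathrm{id}+\xi)\sharp\mu]\le F[\mu]+\tfrac L2\int|\xi|_2^2\,d\mu$$

for every bounded continuous vector field $\xi$. Replacing $\xi$ by $\pm s\xi$ and letting $s\to0$ shows that $\nabla_WF[\mu]=0$ whenever this gradient exists.

**Size of the gradient.** We measure gradients by

$$\Psi(g)=\mathbf E\,\frac{g^2}{\epsilon+|g|},$$

where $\epsilon>0$ is the stabiliser of Adam. If $|g|\le K$, then $\|g\|^2/(\epsilon+K)\le\Psi(g)\le\|g\|^2/\epsilon$.

## 3. Surface registration objectives

Let the target $\nu$ be supported in the Euclidean ball of radius $R_\nu$ about the origin.

### 3.1. Transport and closest point discrepancies

Expanding the square gives

$$\tfrac12W_2^2(\operatorname{Law}X,\nu)=\tfrac12\|X\|^2+\text{const}+\inf_\pi\Big(-\int X(\omega)^\top y\,d\pi(\omega,y)\Big),$$

where $\pi$ ranges over couplings of $\mathbb P$ and $\nu$. The last term is an infimum of linear functionals with coefficients bounded by $R_\nu$. Hence Assumption 1 holds with $L=1$ and $G=R_\nu$, the admissible gradients being given by optimal couplings.

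The same expansion applies to the sliced and closest point discrepancies

$$\tfrac12SW_2^2(\mu,\nu)=\tfrac12\int_{\mathbb S^{d-1}}W_2^2(\theta^\top\sharp\mu,\theta^\top\sharp\nu)\,d\theta,\qquad D_{\rm icp}(\mu,\nu)=\tfrac12\int\operatorname{dist}(x,\operatorname{supp}\nu)^2d\mu,$$

where $d\theta$ is the uniform probability measure. In all three cases

$$g=\lambda X+q,\qquad|q|\le R_\nu,\tag{2}$$

with $\lambda=1/d$ for the sliced distance and $\lambda=1$ otherwise.

### 3.2. Non-rigid registration

For a mesh with vertices $x_1,\dots,x_N$ and empirical measure $\mu$, Ma et al. (2026) use

$$F=\tfrac{\lambda_{\rm sw}}2SW_2^2(\mu,\nu)+\lambda_{\rm cham}\Big(D_{\rm icp}(\mu,\nu)+\tfrac12\int\min_i|y-x_i|_2^2\,d\nu(y)\Big)+\lambda_{\rm lap}R_{\rm lap}.\tag{3}$$

Here $R_{\rm lap}$ is a nonnegative quadratic form, the weights are nonnegative, and $\lambda_{\rm sw}+\lambda_{\rm cham}>0$.

The term $\frac12\int\min_i|y-x_i|_2^2\,d\nu$ becomes concave after subtracting $\frac12\sum_i|x_i|_2^2$. Also, $F$ is coercive, and a finite concave function in finite dimensions has bounded supergradients on bounded sets. Thus Assumption 1 holds with all supergradients admissible. Here $L$ and $G$ may depend on the mesh.

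## 4. AdamFlow for nonsmooth distributional optimisation

### 4.1. Formulation

Let $\alpha,\beta\in[0,1)$ and $\eta>0$. Set

$$a=1-\alpha,\qquad b=1-\beta,\qquad a_t=\frac a{1-e^{-at}},\qquad b_t=\frac b{1-e^{-bt}}.$$

For a gradient history $g\in L^2_{\rm loc}([0,\infty);\mathbb H)$, the bias-corrected moments and the update direction are

$$m_t=a_t\!\int_0^t\!e^{-a(t-s)}g_s\,ds,\qquad w_t=\Big(b_t\!\int_0^t\!e^{-b(t-s)}g_s^2\,ds\Big)^{1/2},\qquad u_t=\frac{m_t}{\epsilon+w_t}.\tag{4}$$

**Continuous AdamFlow.** A *trajectory with step $h=0$* satisfies $X_t=X_0-\eta\int_0^tu_s\,ds$, with $g_t$ admissible at $X_t$ for almost every $t$. We write $\mu_t=\operatorname{Law}X_t$.

When $g_t=\nabla_WF[\mu_t](X_t)$, the AdamFlow PDE is the continuity equation for the law of $(X_t,(1-e^{-at})m_t,(1-e^{-bt})w_t^2)$. Conversely, the superposition principle represents every narrowly continuous probability solution of a continuity equation with integrable velocity by a measure on its characteristics (Ambrosio and Crippa, 2014). Our results therefore cover all such solutions of the PDE whose gradient is admissible and locally square integrable in time.

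**Discrete AdamFlow.** For $h>0$, put $t_k=kh$. A *trajectory with step $h$* keeps $X_t$ and an admissible gradient $g_t$ constant on $[t_k,t_{k+1})$, and sets

$$X_{t_{k+1}}=X_{t_k}-h\eta\,u_{t_{k+1}}.\tag{5}$$

This is the particle scheme of Ma et al. with the moment equations integrated exactly. Equivalently, it is standard Adam with decay rates $e^{-ah},e^{-bh}$ and learning rate $h\eta$. Ties between matchings may be broken arbitrarily.

### 4.2. Convergence analysis

**Theorem 1.** *Let Assumption 1 hold and $4\alpha-\beta\le3$, that is, $b\le4a$. There are $h_0,C>0$, depending only on $\alpha,\beta,\epsilon,\eta,L,G$, such that every trajectory with step $0\le h\le h_0$ has the following properties.*

1. *The gradients satisfy*
$$\int_0^\infty\Psi(g_t)\,dt\le C\,\big(F(X_0)-\inf F\big).\tag{6}$$
*In particular, $\operatorname{ess\,inf}_{s\le t}\Psi(g_s)\le C\Delta/t$.*
2. *The values $F(X_t)$ never exceed $F(X_0)$, and they converge to a limit $F_\infty$.*
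3. *Every limit point of $X_t$ is critical. If $F$ comes from a continuous functional on $(\mathcal P_2,W_2)$, then every $W_2$-limit point of $\mu_t$ is critical.*

*If $h=0$ and $|g_t|\le K$ along the trajectory, the same conclusions hold whenever $b\le4a(1+\epsilon/K)$, with $C$ depending also on $K$.*

Given $L$ and $G$, the constants do not depend on the dimension, the number of particles or the step.

**Theorem 2.** *Consider a trajectory as in Theorem 1.*

1. *Let $\mathsf d_t$ be either $\|X_t-\bar X\|$ for a limit point $\bar X$, or $W_2(\mu_t,\bar\mu)$ for a limit point $\bar\mu$. Let $\varphi\in C[0,r_0)\cap C^1(0,r_0)$ be concave, with $\varphi(0)=0$ and $\varphi'>0$. Suppose that*
$$\varphi'(F(X_t)-F_\infty)\,\Psi(g_t)^{1/2}\ge1\tag{7}$$
*for almost every $t$ with $\mathsf d_t<r_0$ and $0<F(X_t)-F_\infty<r_0$. Then $X_t$ has finite length and converges, in $\mathbb H$ and almost surely, to a critical point $X_\infty$. If $\varphi(r)=cr^{1-\theta}$, then*
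$$\|X_t-X_\infty\|=\begin{cases}O(e^{-c't})\text{ for some }c'>0,&\theta=\frac12,\\ O\big(t^{-(1-\theta)/(2\theta-1)}\big),&\frac12<\theta<1.\end{cases}$$
2. *If $F$ is convex on $\mathbb H$ and $b<2a$, then $F_\infty=\inf F$.*
3. *If $F$ is convex on $\mathbb H$ and $X_t-Z$ is uniformly bounded in $L^\infty$ for some minimiser $Z$, then $F(X_t)-\inf F=O(1/t)$.*

For bounded gradients, (7) follows from the usual Kurdyka–Łojasiewicz inequality.

### 4.3. AdamFlow for surface registration

In the next two theorems, $4\alpha-\beta\le3$, and the step is zero or sufficiently small.

**Theorem 3.** *Let $F$ be one of the three discrepancies of Section 3.1.*

1. *If $\mu_0$ has compact support, then the supports of $\mu_t$ stay in a fixed compact set, and $\int_0^\infty\|g_t\|^2dt\le CF[\mu_0]$.*
2. *Let $F=\frac12W_2^2(\cdot,\nu)$ and $g_t=X_t-Y_t$, where $(X_t,Y_t)$ is an optimal coupling of $\mu_t$ and $\nu$. Then for every $\mu_0\in\mathcal P_2$, $R\ge1$ and $t\ge0$,*
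$$W_2^2(\mu_t,\nu)\le Ce^{-ct/R}\,W_2^2(\mu_0,\nu)+C\int_{|x|_2>R}|x|_2^2\,d\mu_0.\tag{8}$$
*Thus $\mu_t\to\nu$ in $W_2$, exponentially fast if $\mu_0$ has compact support.*

*The constants and the step threshold depend only on $\alpha,\beta,\epsilon,\eta,d,R_\nu$, except that $C$ in part 1 also depends on the radius of $\operatorname{supp}\mu_0$.*

Part 2 covers both the gradient $x-\mathcal T(x)$ given by an optimal map and optimal assignments between two clouds of $N$ points.

**Theorem 4.** *Let $\nu$ be finitely supported, or the normalised area measure of a triangular mesh. Then every trajectory for the objective (3) has finite length and converges to a single critical configuration.*

*Suppose instead that $\nu$ is finitely supported, that the sliced distance uses a fixed finite set of directions spanning $\mathbb R^d$, and that gradients are computed by freezing an optimal sorting and optimal nearest neighbours. Then the convergence holds and is exponential.*

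The first part uses the definability approach by which Vauthier (2026) proved convergence of gradient descent on the sliced distance. All proofs are in Appendix A.

## 5. Examples

The first example shows that the norm in (6) cannot be strengthened and that (8) needs a tail term.

**Proposition 1.** *Let $d=1$, $h=0$, $b\le4a$ and $F[\mu]=\frac12\int x^2d\mu=\frac12W_2^2(\mu,\delta_0)$.*

1. *Let $\psi\ge0$ be nondecreasing. If $\int_0^\infty\psi(|g_t|)\,dt\le C\Delta$ for all Dirac initial data, then $\psi(r)\le4C\eta\,r^2/(\epsilon+r)$ for all $r>0$.*
2. *Every trajectory satisfies $F[\mu_t]\ge\frac18\int_{|x|\ge4\eta t}x^2d\mu_0$.*

This functional is strongly convex and satisfies $\|\nabla_WF\|^2=2F$. Nevertheless, by part 2, its decay can be made arbitrarily slow by choosing a countably supported $\mu_0\in\mathcal P_2$ with a heavy tail.

The second example shows that Theorem 1 of Ma et al. (2026) needs a hypothesis beyond existence of the gradient.

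**Proposition 2.** *Let $b\le4a$, $f(0,0)=0$, and otherwise*
$$f(x,y)=\frac{x^2+y^2}2+\frac{y^3}{y^2+x^4}.$$
*Then $f$ is bounded below and everywhere differentiable. AdamFlow for $F[\mu]=\int f\,d\mu$ has an absolutely continuous solution with $\mu_t\to\delta_{(0,0)}$, although $\nabla f(0,0)=(0,1)$.*

## 6. Discussion

For the objectives of Assumption 1, a one-sided curvature bound suffices to control the actual gradients of AdamFlow. This yields rates and trajectory convergence for the objectives that motivated the method.

Several limitations remain. As in Ma et al. (2026), the continuous-time results apply to any solution that exists, and we do not prove existence for discontinuous gradients. The $N$-particle scheme (5) is always defined for our objectives. We use exact gradients, so resampling of directions or target points is not covered. The constants deteriorate as $\epsilon\to0$. Assumption 1 excludes the entropy, as well as some of the merely continuous forces allowed in the qualitative theorem of Huffman and Cohen (2026). We do not know whether (6) holds without the bound on $q$.

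## Appendix A. Convergence proofs

In A.1–A.3, the positive constants $c,C$ depend only on the parameters in Theorem 1 and may change from line to line. We assume $h\le\min\{1,\epsilon/(\eta L)\}$. We put $K=\infty$ when $b\le4a$, so that $K<\infty$ occurs only with $h=0$. Formulas without $\mathbf E$ or a norm concern one coordinate of one particle.

### A.1. Energy estimates

Write $U=\epsilon+w$, so that $u=m/U$. Differentiating (4) gives

$$\dot m=a_t(g-m),\qquad\dot w=\frac{b_t}2\Big(\frac{g^2}w-w\Big),\qquad\dot u=\frac{a_t(g-m)}U-\frac{b_tu}{2U}\Big(\frac{g^2}w-w\Big).\tag{9}$$

The function $w$ can vanish only on an initial interval. There $g=m=0$ almost everywhere, and we set $0/0=0$. Since $w$ is a smooth positive function times the square root of a nondecreasing absolutely continuous function, it is locally absolutely continuous on $(0,\infty)$.

Let $\gamma=1+\epsilon/K$ and $r=e^{-at}$. As $b_t$ increases with $b$ and $b\le4\gamma a$,

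$$\frac{b_t}{4a_t}\le\gamma\,\frac{1-r}{1-r^{4\gamma}}\le\frac\gamma{1+r}\le\gamma\Big(1-\frac r2\Big).\tag{10}$$

Define

$$J=\frac{mu}{2a_t},\qquad D=\frac\epsilon2u^2+\frac{b_t}{4a_t}\frac{u^2g^2}w,\qquad D_K=D-\frac{\epsilon w}{2K}u^2.$$

Then $D_K\ge0$ because $w\le K$. From (9), (10) and $(1/a_t)'=r$,

$$\dot J=gu-u^2\Big[\Big(1-\frac r2\Big)U-\frac{b_t}{4a_t}w+\frac{b_t}{4a_t}\frac{g^2}w\Big]\le gu-D_K.\tag{11}$$

**Lemma 1.** *We have $F(X_t)\le F(X_0)$ for all $t$. Consequently, $\|g_t\|^2$, $\|m_t\|^2$ and $\|w_t\|^2$ are at most $2L\Delta$ for almost every $t$.*

*Proof.* Let $h=0$. Jensen's inequality gives $m_t^2\le a_t\int_0^tg_s^2ds$. Hence $X$ is absolutely continuous up to time zero, and $\mathbf EJ_t\to0$ as $t\to0$. Since $F$ is locally Lipschitz, $F(X_t)$ is locally absolutely continuous. Applying (1) to time increments of both signs shows that its derivative is $-\eta\langle g,u\rangle$ almost everywhere. By (11), $F(X_t)+\eta\mathbf EJ_t$ is nonincreasing.

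Let $h>0$. Write $\ell=e^{-ah}$, $g_k=g_{t_k}$, $u_k=u_{t_k}$ and $V_k=(1-\ell^k)U_{t_k}$, with $V_0=u_0=0$. Then

$$V_{k+1}u_{k+1}=\ell V_ku_k+(1-\ell)g_k.$$

The logarithmic derivative of $e^{2at}(1-e^{-at})w_t$ is at least $a_t(2-r)-b_t/2$, which is nonnegative by (10). Therefore

$$V_{k+1}-\ell^2V_k\ge\epsilon\big[1-\ell^{k+1}-\ell^2(1-\ell^k)\big]\ge\epsilon(1-\ell).$$

Using $2\ell u_ku_{k+1}\le u_k^2+\ell^2u_{k+1}^2$, we obtain

$$(1-\ell)g_ku_{k+1}\ge\tfrac12\big(V_{k+1}u_{k+1}^2-V_ku_k^2\big)+\tfrac\epsilon2(1-\ell)u_{k+1}^2.$$

Summing and applying (1) gives

$$F(X_{t_n})-F(X_0)\le-\tfrac{h\eta}2(\epsilon-h\eta L)\sum_{k<n}\|u_{k+1}\|^2\le0.$$

The norm bounds follow from (1) and Jensen's inequality in (4). ∎

### A.2. The cross term and its corrector

Write $g=p+q$ with $p_t=\nabla F_1(X_t)$. Let $\bar p,\bar q$ be their averages with the weights defining $m$, so that $m=\bar p+\bar q$. Set

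$$y=p-\bar p,\qquad z=g-y=\bar p+q,\qquad S=\frac{g^2+m^2+w^2}U+y^2,\qquad\Sigma=\mathbf ES.$$

By Lemma 1, $|q|\le G$ along the trajectory, and so

$$|z-m|\le2G.\tag{12}$$

Lemma 1 also gives $\|p_t-p_s\|\le C\sqrt\Delta\,(|t-s|+h)$, and hence $\|y_t\|^2\le C\Delta$. Considering the cases $|g|\ge w$ and $|g|<w$ shows that $g^2/(\epsilon+|g|)\le\max(g^2,w^2)/U$. Thus

$$\Psi(g_t)\le\Sigma(t)\le C\Delta.\tag{13}$$

From now on $t\ge1$, so that $a\le a_t\le2$ and $b\le b_t\le2$.

**Lemma 2.** *In the sense of distributions,*

$$\frac d{dt}\langle z,u\rangle\ge\mathbf E[z\dot u]+a_t\langle y,u\rangle.$$

*Proof.* We first check integrability on bounded time intervals, with respect to $dt\otimes\mathbb P$. Integrating (11) shows that $D$ is integrable. Integrating the equation for $w$ shows that $g^2/w$ is integrable. By (9),

$$|\dot u|\le C\Big(|g|+|m|+(1+u^2)\frac{g^2}w\Big),\qquad|m\dot u|\le C\Big(g^2+m^2+\frac{u^2g^2}w\Big).$$

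So $\dot u$ and $m\dot u$ are integrable. Since $|\bar p|\le|m|+G$ and $\dot{\bar p}=a_ty$, Fubini's theorem gives

$$\frac d{dt}\langle\bar p,u\rangle=\mathbf E[\bar p\dot u]+a_t\langle y,u\rangle.$$

It remains to prove $\frac d{dt}\langle q,u\rangle\ge\mathbf E[q\dot u]$.

Let $h=0$ and $\phi(t)=F_2(X_t)$. As in Lemma 1, $\phi'=-\eta\langle q,u\rangle$. Concavity gives

$$\frac{\phi(t+s)+\phi(t-s)-2\phi(t)}{s^2}\le\mathbf E\Big[q_t\,\frac{X_{t+s}+X_{t-s}-2X_t}{s^2}\Big].$$

As $s\to0$, the last quotient converges to $-\eta\dot u$ in $L^1(dt\otimes\mathbb P)$ on compact time intervals. Since $q$ is bounded, $\phi''\le-\eta\mathbf E[q\dot u]$, as required.

Let $h>0$. Equality holds between grid points. The jump at $t_{k+1}$ is

$$-\frac1{h\eta}\langle q_{t_{k+1}}-q_{t_k},X_{t_{k+1}}-X_{t_k}\rangle,$$

which is nonnegative by concavity. ∎

The next lemma is the key estimate.

**Lemma 3.** *There is a $C^1$ function $\Pi(m,w)$ with $0\le\Pi\le C(m^2+w^2)/U$ such that*

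$$\dot\Pi-z\dot u\le-cS+C(D+y^2).$$

*Proof.* By (9),

$$-z\dot u=-\frac{a_tz(g-m)}U-\frac{b_t}2\frac{zuw}U+\frac{b_t}2\frac{zug^2}{wU}.$$

In the first two terms, substitute $z=g-y$ and use Young's inequality. In the third, use $|z|\le|m|+2G$ and $U\ge\epsilon$. This gives

$$-z\dot u\le-\frac a2\frac{g^2}U+\frac{b_tG}\epsilon\frac{|m|g^2}{wU}+C\Big(\frac{m^2}U+D+y^2\Big).\tag{14}$$

To cancel the singular second term, put $\kappa=20G/(a\epsilon)$ and

$$\rho=(\kappa|m|-w)_+,\qquad P=\frac{\rho^2}U,\qquad Q=\int_0^w\frac{2s}{\epsilon+s}\,ds.$$

Both $P$ and $Q$ are $C^1$ on $\mathbb R\times[0,\infty)$, with $P\le\kappa^2m^2/U$ and $Q\le2w^2/U$. Moreover,

$$|\partial_mP|\le\frac{2\kappa^2|m|}U,\qquad\partial_wP=-\frac{2\rho}U-\frac{\rho^2}{U^2}.$$

Since $2w\rho+\rho^2\le\kappa^2m^2$ and $\rho\ge\kappa|m|-w$,

$$\dot P\le\frac{4\kappa^2|m||g-m|}U-b_t\frac{\rho g^2}{wU}+\frac{\kappa^2m^2}U\le-b_t\kappa\frac{|m|g^2}{wU}+\frac{3g^2}U+C\frac{m^2}U.$$

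Also, $\dot Q=b_t(g^2-w^2)/U\le(2g^2-bw^2)/U$. With $\Pi=\frac a{20}(P+Q)$, inequality (14) becomes

$$\dot\Pi-z\dot u\le-\frac a4\frac{g^2}U-\frac{ab}{20}\frac{w^2}U+C\Big(\frac{m^2}U+D+y^2\Big).\tag{15}$$

We claim that for every $\delta>0$,

$$\frac{m^2}U\le\delta^2\frac{w^2}U+C_\delta(D+y^2).\tag{16}$$

This is clear if $|m|\le\delta w$. Otherwise $0<w<|m|/\delta$. By (12), $|m|\le|y|+2G+|g|$, so one of three cases occurs.

- If $|m|\le3|y|$, then $m^2/U\le9y^2/\epsilon$.
- If $|m|\le6G$, then $m^2/U=u^2U\le(\epsilon+6G/\delta)u^2\le C_\delta D$.
- If $|m|\le3|g|$, then $w\le9g^2/(\delta^2w)$, and again $u^2U\le C_\delta D$.

This proves (16). Add $m^2/U+y^2$ to both sides of (15) and apply (16) on the right with $\delta$ small. The lemma follows. ∎

### A.3. Proof of Theorem 1

If $h=0$, put $T=1$ and $\sigma=0$. If $h>0$, put $T=h\lceil1/h\rceil\in[1,2]$ and $\sigma=t-t_k$ on $[t_k,t_{k+1})$. We work on $(T,\infty)$.

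**Step 1: discretisation errors.** Let $h>0$. On a grid interval, $(e^{at}-1)m_t$ is an affine function of $e^{at}$. Every affine function $f$ satisfies $\int_0^1f^2\ge f(1)^2/4$, so $hm_{t_{k+1}}^2\le C\int_{t_k}^{t_{k+1}}m^2$. Since $(e^{bt}-1)w_t^2$ is nondecreasing, $U_t\le CU_{t_{k+1}}$ on the interval. Therefore

$$hu_{t_{k+1}}^2\le C\int_{t_k}^{t_{k+1}}u^2\,dt,\qquad h|g_{t_k}u_{t_{k+1}}|\le C\int_{t_k}^{t_{k+1}}S\,dt.\tag{17}$$

Next, (4) gives $w^2\ge b_t\sigma g^2/3$. By Young's inequality,

$$\frac{\sigma b_t}2\frac{|u||g|^3}{wU}\le\frac{b_t}{8a_t}\frac{u^2g^2}w+\frac{a_tb_t\sigma^2}2\frac{g^4}{wU^2}\le\frac D2+3h\frac{g^2}U.$$

The other terms of $\sigma g\dot u$ in (9) are bounded by $ChS$. Hence

$$|\sigma g\dot u|\le\tfrac12D+ChS.\tag{18}$$

**Step 2: a strict Lyapunov functional.** We construct a function $H$ such that

$$H'\le-c\Sigma,\qquad|H(t)-F(X_t)|\le C\Sigma(t)+C\int_{t-\sigma}^t\Sigma\quad\text{for a.e. }t,\tag{19}$$

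where derivatives are distributional. First let $b\le4a$, so that $D_K=D$. For a large constant $C_0$, define

$$\begin{aligned}
\mathcal A&=F(X_t)+\eta\mathbf EJ-\eta\sigma\langle g,u\rangle+C_0h\int_{t-\sigma}^t\|u\|^2,\\
\mathcal B&=\|y\|^2+\int_{t-\sigma}^t\big(a\|y\|^2+C_0\|u\|^2\big),\\
\mathcal C&=\mathbf E\Pi-\langle z,u\rangle.
\end{aligned}$$

We claim that

$$\mathcal A'\le-\tfrac\eta2\mathbf ED+Ch\Sigma,\qquad\mathcal B'\le-a\|y\|^2+C\mathbf ED,\qquad\mathcal C'\le-c\Sigma+C\big(\mathbf ED+\|y\|^2\big).\tag{20}$$

The third inequality follows from Lemmas 2 and 3. For $h=0$, the first follows from (11). The second follows from $\dot y=\dot p-a_ty$ and $\|\dot p\|\le L\eta\|u\|$.

For $h>0$, the first two hold between grid points by (11), (18) and $\dot y=-a_ty$. It remains to check that the jumps are nonpositive. By (1), the first three terms of $\mathcal A$ together jump by at most $\frac L2\eta^2h^2\|u_{t_{k+1}}\|^2$. The function $\|y\|$ decreases on each grid interval, and $y$ jumps by at most $L\eta h\|u_{t_{k+1}}\|$ in norm. So $\|y\|^2$ jumps by at most

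$$a\int_{t_k}^{t_{k+1}}\|y\|^2\,dt+Ch\|u_{t_{k+1}}\|^2.$$

The integrals in $\mathcal A$ and $\mathcal B$ reset to zero at $t_{k+1}$. By (17), this compensates both jumps when $C_0$ is large, which proves (20).

Set $H=\mathcal A+\delta_1\mathcal B+\delta_2\mathcal C$. Choosing first $\delta_1$, then $\delta_2$, and then $h_0$ small gives $H'\le-c\Sigma$. The second part of (19) holds because $J$, $|gu|$, $u^2$, $y^2$, $\Pi$ and $|zu|$ are all at most $CS$.

Now let $h=0$ and $K<\infty$. By (11), $\mathcal A'\le-\eta\mathbf ED_K$. The construction above therefore gives $H'\le-c\Sigma+C\mathbf E[m^2w]$. Since $U\le\epsilon+K$, both $m^2(K-w)$ and $m^2g^2/w$ are at most $CD_K$. For every $\delta>0$, it follows that

$$\begin{aligned}
\frac d{dt}\big[m^2(w-K)\big]&=-2a_tm(g-m)(K-w)+\frac{b_t}2m^2\Big(\frac{g^2}w-w\Big)\\
&\le-\frac b2m^2w+\delta S+C_\delta D_K.
\end{aligned}$$

Replace $H$ by

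$$\frac{H+\Lambda_1\mathbf E[m^2(w-K)]+\Lambda_2\mathcal A}{1+\Lambda_2}.$$

Choosing $\Lambda_1$ large, then $\delta$ small, and then $\Lambda_2$ large gives (19) in this case too.

**Step 3: conclusion.** Take the right-continuous nonincreasing version of $H$ on $[T,\infty)$. By Lemma 1, (13) and (19), it takes values in $[\inf F-C\Delta,\,F(X_0)+C\Delta]$. Hence $\int_T^\infty\Sigma\le C\Delta$. On $[0,T]$ we have $\Psi(g_t)\le2L\Delta/\epsilon$. Together with (13), this proves (6).

For $n\ge1$, put

$$I_n=[nT,(n+1)T),\qquad s_n=\int_{I_n}\Sigma,\qquad H_n=H(nT).$$

Choose $\tau_n\in I_n$, outside the exceptional null sets, with $\Sigma(\tau_n)\le s_n$. Then

$$cs_n\le H_n-H_{n+1},\qquad\Psi(g_{\tau_n})\le s_n,\qquad H_{n+1}-Cs_n\le F(X_{\tau_n})\le H_n+Cs_n.\tag{21}$$

By Cauchy–Schwarz and (17), the length of $X$ over $\overline{I_n}$ is at most $C\sqrt{s_n}$. Any increase of $F(X_t)$ within $\overline{I_n}$ is at most $Cs_n$. This follows from $|gu|\le S$ when $h=0$, and from (1) and (17) when $h>0$. Thus, for $t\in I_n$ and $n\ge2$,

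$$F(X_{\tau_{n+1}})-C(s_n+s_{n+1})\le F(X_t)\le F(X_{\tau_{n-1}})+C(s_{n-1}+s_n).$$

Consequently $F(X_t)\to F_\infty:=\lim H_n$. With $r_n=H_n-F_\infty$ for $n\ge1$, we also have

$$F(X_t)-F_\infty\le Cr_{n-1}\qquad(t\in I_n,\ n\ge2).\tag{22}$$

By the length bound, every limit point of $X_t$ or $\mu_t$ is a limit along a subsequence of $(\tau_n)$. The gradients $g_{\tau_n}$ are bounded in $\mathbb H$ and tend to zero in probability. They therefore tend to zero in $L^1$ and weakly in $\mathbb H$. Apply (1) at $X_{\tau_n}$, either with $Y$ fixed or with $Y=X_{\tau_n}+\xi(X_{\tau_n})$, and pass to the limit. This proves both statements of part 3. ∎

### A.4. Proof of Theorem 2

Constants may now depend on the trajectory.

**Part 1.** We adapt the summation argument of Attouch and Bolte (2009). If some $r_n$ vanishes, the motion stops by (21), so assume all $r_n>0$.

By (21), either $r_{n+1}\le2Cs_n$ or $F(X_{\tau_n})-F_\infty\ge r_{n+1}/2$. Put $\Phi(r)=\varphi(r/2)+\sqrt r$. For large $n$ with $\mathsf d_{\tau_n}<r_0$, both cases give

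$$\Phi'(r_{n+1})\sqrt{s_n}\ge c,\tag{23}$$

the second through (7). By concavity and (21), $\Phi(r_{n+1})-\Phi(r_{n+2})\ge cs_{n+1}/\sqrt{s_n}$. Hence

$$2\sqrt{s_{n+1}}\le\sqrt{s_n}+C\big(\Phi(r_{n+1})-\Phi(r_{n+2})\big).$$

If this holds for $n_0\le n\le n_1$, summation gives

$$\sum_{n=n_0}^{n_1+1}\sqrt{s_n}\le C\Phi(r_{n_0}),\qquad\text{and so}\qquad\mathsf d_{\tau_{n_1+1}}\le\mathsf d_{\tau_{n_0}}+C\Phi(r_{n_0}).$$

Since $\liminf\mathsf d_{\tau_n}=0$, we can choose a large $n_0$ for which the last bound is below $r_0$. By induction, (23) then holds for all $n\ge n_0$. The length of $X$ after time $nT$ is thus at most $C\Phi(r_n)$. This gives convergence in $\mathbb H$. The expected length of a particle path is also finite, which gives almost sure convergence.

For $\varphi(r)=cr^{1-\theta}$, (21) and (23) give

$$r_{n+1}^{2\theta}\le C(r_n-r_{n+1}).\tag{24}$$

If $\theta=\frac12$, then $r_n$ decays geometrically. If $\theta>\frac12$, then $r_{n+1}^{1-2\theta}-r_n^{1-2\theta}\ge c$. Indeed, this follows from (24) and the mean value theorem when $r_{n+1}\ge r_n/2$, and from boundedness of $r_n$ otherwise. So $r_n=O(n^{-1/(2\theta-1)})$. The stated rates follow from $\Phi(r_n)\le Cr_n^{1-\theta}$.

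**Part 2.** For convex $F$, an admissible gradient is a subgradient. Indeed, for $s>0$, convexity and (1) give

$$F(Z)-F(X)\ge\frac{F(X)-F(X-s(Z-X))}s\ge\langle g,Z-X\rangle-O(s).$$

If $b<2a$, Cauchy–Schwarz in (4) gives $|m_t|\le Cw_t$ for $t\ge1$, and hence $|u_t|\le C$. Separating the cases $|g_t|\le\epsilon$ and $|g_t|>\epsilon$, we get

$$|g_t||u_s|\le C\Big(\frac{g_t^2}{\epsilon+|g_t|}+u_s^2\Big)\qquad(s\ge1).$$

Fix $Z\in\mathbb H$ and $n_0\ge1$. Integrate this inequality over $s\in[n_0T,\tau_n]$, or sum it using (17). The result is

$$F(X_{\tau_n})-F(Z)\le\langle g_{\tau_n},X_{n_0T}-Z\rangle+Cns_n+C\sum_{j\ge n_0}s_j.$$

Since $\sum s_n<\infty$, we have $ns_n\to0$ along a subsequence. Pass to the limit along it, using $g_{\tau_n}\rightharpoonup0$, and then let $n_0\to\infty$. This gives $F_\infty\le F(Z)$.

**Part 3.** By convexity and Cauchy–Schwarz,

$$F(X_{\tau_n})-\inf F\le C\,\mathbf E|g_{\tau_n}|\le C\,\Psi(g_{\tau_n})^{1/2}\le C\sqrt{s_n}.$$

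So $F_\infty=\inf F$, and (21) gives (24) with $\theta=1$. Hence $r_n=O(1/n)$, and (22) completes the proof. ∎

### A.5. Proof of Theorem 3

Assume also $h\eta\le\epsilon/8$. We first show that each coordinate $x_t$ of almost every particle satisfies

$$\sup_t|x_t|\le C(1+|x_0|).\tag{25}$$

Let $B>\max(2|x_0|,4R_\nu/\lambda)$, and suppose that $|x_t|\ge B$ for the first time at $t_*$. By symmetry, assume $x_{t_*}\ge B$. By (2), $|g_t|\le2\lambda B$ before $t_*$, so each discrete step up to $t_*$ has size at most $B/4$. Hence there is $s<t_*$, a grid time if $h>0$, with $x_s\le3B/4$ and $x\ge B/2$ on $[s,t_*]$.

On this interval $g\ge\lambda B/4$. For $0<r\le t_*-s$, (4) therefore gives

$$m_{s+r}\ge-2\lambda Be^{-ar},\qquad w_{s+r}\ge\frac{\lambda B}4\sqrt{1-e^{-br}},\qquad-u_{s+r}\le\frac{8e^{-ar}}{\sqrt{1-e^{-br}}}.$$

The last bound is decreasing and integrable on $(0,\infty)$, so its right Riemann sums are at most its integral. Thus $B/4\le x_{t_*}-x_s\le C$, with $C$ independent of $B$. This proves (25).

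If $\mu_0$ has compact support, (25) and (2) bound both the particles and their gradients. Part 1 then follows from (6).

For part 2, write $\mathcal R=\int_{|x|_2>R}|x|_2^2\,d\mu_0$. We have $2F(X_t)=\|g_t\|^2$. Splitting $\Omega$ according to whether $|X_0|_2\le R$, and using (25), we obtain

$$F(X_t)\le CR\,\Psi(g_t)+C\mathcal R.$$

By (21), $H_{n+1}\le CR(H_n-H_{n+1})+C\mathcal R$. Equivalently,

$$H_{n+1}-C\mathcal R\le\frac{CR}{1+CR}\,(H_n-C\mathcal R).$$

Since $H_1\le CF(X_0)$, iteration gives $H_n\le Ce^{-cn/R}F(X_0)+C\mathcal R$. As $F_\infty\ge0$, (22) gives $F(X_t)\le CH_{n-1}$ on $I_n$ for $n\ge2$. Lemma 1 covers $t\le2T$. This proves (8). Letting $t\to\infty$ and then $R\to\infty$ gives $\mu_t\to\nu$. ∎

### A.6. Proof of Theorem 4

By Lemma 1 and coercivity, the trajectory and its gradients are bounded. So it has a limit point $\bar X$, with $F(\bar X)=F_\infty$, and $\Psi(g_t)\ge c\|g_t\|^2$. To verify (7) we use two published results.

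- If a semialgebraic function of $(X,y)$ is Lebesgue integrable in $y$ for every $X$, then its integral is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ (Cluckers and Miller, 2011, Theorem 1.3).
- If $F$ is locally Lipschitz and definable, then near any $\bar X$ it satisfies $\varphi'(F(X)-F(\bar X))\|g\|\ge1$ for all Clarke subgradients $g$ at $X$, whenever $F(X)-F(\bar X)$ is positive and small (Bolte et al., 2007). The function $\varphi$ can be taken as in Theorem 2 (Attouch et al., 2010).

Admissible gradients are Clarke subgradients, so it suffices to show that (3) is definable.

The function $(r,\theta)\mapsto\int(r-\theta^\top y)_+\,d\nu(y)$ is semialgebraic. This is clear for finitely supported $\nu$. On a triangle, the integral of the positive part of an affine function is a rational function of its three vertex values on each sign pattern, which proves it for a mesh.

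The Legendre transform of this function in $r$ is $s\mapsto\int_0^s\mathsf q_\theta$ for $s\in[0,1]$, where $\mathsf q_\theta$ is the quantile function of $\theta^\top\sharp\nu$. This transform is therefore semialgebraic in $(s,\theta)$. If $\xi_1\le\dots\le\xi_N$ are the sorted projections of the vertices, then

$$W_2^2(\theta^\top\sharp\mu,\theta^\top\sharp\nu)=\frac1N\sum_i\xi_i^2+\int(\theta^\top y)^2d\nu-2\sum_i\xi_i\int_{(i-1)/N}^{i/N}\mathsf q_\theta.$$

This is semialgebraic in $(X,\theta)$. Writing the spherical average as an integral over the unit ball shows that the sliced term is definable. The reverse Chamfer term is a finite sum of semialgebraic functions, or of their integrals over triangles. The remaining terms are semialgebraic. Theorem 2 now gives the first assertion.

In the second setting, $F$ is still coercive and satisfies Assumption 1. It is the minimum of finitely many quadratic polynomials $f_j$, and $g=\nabla f_j(X)$ for an index attaining the minimum. We argue as in Li and Pong (2018). For $X$ near $\bar X$, such an index also attains the minimum at $\bar X$, so $f_j(\bar X)=F_\infty$. Each quadratic satisfies

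$$|f_j(X)-f_j(\bar X)|\le C\|\nabla f_j(X)\|^2$$

near $\bar X$. This follows by diagonalising its Hessian if $\nabla f_j(\bar X)=0$, and by continuity otherwise. Thus (7) holds with exponent $\frac12$. ∎

### A.7. Proofs of Propositions 1 and 2

For the potential $x^2/2$, a scalar trajectory with $h=0$ exists from every $x_0$. Indeed, Lemma 1 bounds the discrete trajectories by $|x_0|$ and their increments by $h\eta|x_0|/\epsilon$. By Arzelà–Ascoli, a subsequence converges locally uniformly as $h\to0$, and (4) and (5) pass to the limit.

*Proof of Proposition 1.* Let $x_0=2r>0$. Until $x_t$ reaches $r$, it decreases, with $m_t\le2r$ and $w_t\ge r$. Its speed is then at most $2\eta r/(\epsilon+r)$, so reaching $r$ takes time at least $(\epsilon+r)/(2\eta)$. Since $\Delta=2r^2$, part 1 follows. The same bound and symmetry give $|x_t|\ge|x_0|/2$ for $t\le|x_0|/(4\eta)$. Integrating over the particles proves part 2. ∎

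*Proof of Proposition 2.* The fraction $y^3/(y^2+x^4)$ has absolute value at most $|y|$, so $f$ is bounded below. Moreover,

$$\Big|\frac{y^3}{y^2+x^4}-y\Big|=\frac{|y|x^4}{y^2+x^4}\le\frac{x^2}2.$$

Thus $f$ is differentiable at the origin with gradient $(0,1)$. It is smooth elsewhere, and $\nabla f(x,0)=(x,0)$ for $x\ne0$.

Let $x_t$ be a scalar trajectory for $x^2/2$ with $x_0=1$. By Theorem 3 with $\nu=\delta_0$, it tends to zero exponentially, and so do its moments. With $U_t$ regarded as given, $(x,m)$ solves a linear homogeneous system on $(0,\infty)$. Since $x\not\equiv0$, the two components never vanish together, so the zeros of $x$ are isolated.

Hence $(x_t,0)$, with its moments, solves the Adam ODE for $f$ at almost every time. The corresponding curve of Dirac measures is an absolutely continuous distributional solution of AdamFlow. It converges, and its position marginal tends to $\delta_{(0,0)}$, where the gradient is nonzero. ∎
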